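# Controlled Information Fusion with Social Sensors Whose Rewards Are Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Social sensors act in sequence, learn from their predecessors by Bayes' rule, and choose between two actions for their own reward. When observations are binary, a fusion center that knows these rewards exactly can make every sensor reveal its observation. How much of this survives when the rewards must be learned from the sensors' actions?

Three results are proved. First, for binary observations and finitely many ordered states, no policy keeps more than a fraction $f^*<1$ of the sensors truthful in the long run, except on a Lebesgue null set of rewards. The number $f^*$ is the root of an explicit entropy equation. For any observations with bounded likelihood ratios, and with the same exception, learning is limited to one bit per sensor. Second, the bound $f^*$ is exact. One randomized policy, given no information about the model, attains it whenever the state closest to the truth in Kullback–Leibler divergence is unique, and hence always for two states. Third, for finitely many states and arbitrary observations, a simple staircase policy learns the payoff-relevant part of the state exponentially fast whenever a fully informed fusion center could learn it from every prior.

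## I. Introduction

Bayesian agents who observe earlier actions may stop using their own observations, after which nothing more is learned [2]–[4]. Bhatt and Krishnamurthy [1] call such agents *social sensors* and show that a fusion center can prevent this failure with a scalar incentive. In their binary model, each public belief has a *window* of incentives at which the next sensor acts on its observation. A center that always chooses from this window makes every sensor truthful and learns the state [1, Theorem 3 and Corollary 4].

### Information Fusion with Unknown Rewards

The position of the window depends on the sensors' rewards. Its width is of the order of the remaining uncertainty about the state, so it shrinks exponentially as fusion proceeds. Any fixed error in the assumed rewards therefore eventually causes the center to miss it.

The rewards of human sensors are never known exactly. The center has to keep learning further digits of them, from the same binary actions that it needs for learning the state. These two tasks compete at every stage, and this paper determines the resulting loss.

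### Related Literature

Prices computed from a known model can prevent cascades in markets [5], [6]. Transfers chosen by a planner who knows the model are studied in [1], [7] and, for unbounded signals, in [8]. Blum et al. [9] randomize subsidies for a planner who knows the signal strengths but not the current belief, with the aim of reaching a correct cascade.

Unknown rewards can be learned with sublinear regret in posted pricing [10] and in repeated principal–agent problems [11]. Paes Leme et al. [12] track a valuation whose rate of change is given exogenously. In our problem the offers themselves move the valuation, and each successful offer increases, on average, the precision needed for the next. To our knowledge the resulting limit has not been identified before.

Several ideas are borrowed. The converse resembles the data-rate theorems of networked control [13]. The optimal policy uses posterior matching, due to Horstein [14] and to Shayevitz and Feder [15]. Their results do not apply directly, because here the channel has a hidden state that depends on the message. Staircases that halve and double their step come from psychophysics [16]. Assumption (A3) is the analogue of Ostrovsky's separability [17], and its necessity follows by his argument.

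### Main Results and Organization

(1) **A limit on truthful reporting.** Theorem 1 in Sec. III bounds the truthful fraction by $f^*$ for every policy and almost every reward, in ordered models with binary observations. It also gives the one-bit limit for bounded likelihood ratios.

(2) **A policy that attains the limit.** Theorem 2 in Sec. III attains $f^*$ without knowledge of the model, provided the closest competing state is unique.

(3) **Consistency in non-binary environments.** Theorem 3 in Sec. IV treats two actions, finitely many states and arbitrary observations. A fixed staircase policy learns exponentially fast under a condition that even an informed center needs in order to learn from every prior.

Sec. II gives the model and Sec. V gives numerical values. All proofs are in the Appendix.

## II. Social Learning Model and Fusion Center Objective

### A. Model

The state $x$ is drawn from a prior $\pi_0$ on a finite set $\mathcal X$ with at least two elements. Given $x$, the observations $y_1,y_2,\dots$ are independent with law $B_x$.

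**Social sensors.** Sensor $k$ sees all earlier incentives and actions, which give the public belief $\pi_{k-1}$. It combines this with $y_k$ to form a private belief $\eta_k$. When offered $p_k$, it chooses $a_k\in\{1,2\}$ to maximize the expectation of $\delta_a p_k+\Gamma_{xa}$, where $\delta_2>\delta_1$. The rewards matter only through the *reservation incentives*
$$v_x=\frac{\Gamma_{x1}-\Gamma_{x2}}{\delta_2-\delta_1},$$
which we assume lie in $(0,1)$. With ties resolved in favor of action 2,
$$a_k=2\iff p_k\ge \Delta_k:=\sum_x\eta_k(x)v_x. \tag{1}$$
The *environment* $(\mathcal X,\pi_0,B,v)$ is known to the sensors.

**Fusion center.** A *policy* chooses $p_k$ as a function of $a_1,\dots,a_{k-1}$ and a public random seed, independent of the state and observations. We allow any real $p_k$. A value outside $[0,1]$ is implemented by the nearest endpoint, which by (1) gives the same action. Ignorance of a parameter means that the same policy is used for all of its values.

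### B. Objective

Let $\theta$ be the true state and $\mathbb P_\theta$ the corresponding law. Logarithms are natural. The *learning rate* is
$$R_k=-\tfrac1k\log\big(1-\pi_k(\theta)\big).$$
When observations take values in $\{1,2\}$, sensor $k$ is *truthful* if its offer makes $a_k=y_k$ for both values of $y_k$. Let $N_k$ be the number of truthful sensors among the first $k$. This is the quantity rewarded by the information fusion cost in [1].

## III. The Exact Limit on Truthful Reporting

**Model assumptions.** For binary observations write $q_x=B_x(2)$.

- **(A1)** Observations are binary, $\pi_0$ has full support, $0<q_1<\dots<q_{|\mathcal X|}<1$, and $v_1>\dots>v_{|\mathcal X|}$.
- **(A2)** The minimum $D=\min_{x\ne\theta}\mathrm{KL}(B_\theta\|B_x)$ is attained at a single state.

For two states, (A1) is a strict form of the total positivity and supermodularity assumptions of [1], and (A2) is automatic.

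Let $h$ be the binary entropy function. Put $q=q_\theta$, $q^+=\max\{q,1-q\}$ and $K=h(q)+D$. The function
$$F(f)=h\big(\max\{\tfrac12,\,fq^+\}\big)-fK$$
is continuous and strictly decreasing, with $F(0)=\log2$ and $F(1)=-D$. Let $f^*\in(0,1)$ be its root:
$$\boxed{\,f^*\big(h(q)+D\big)=h\big(\max\{\tfrac12,\,f^*q^+\}\big)\,} \tag{2}$$
A center that knows the environment obtains $N_k=k$ and $R_k\to D$.

### A. A Bound for Every Policy

**Theorem 1.** *Fix a policy, a state $\theta$, and all of the environment except $v_\theta$.*

*(i) Let $I$ be an interval of values of $v_\theta$ on which (A1) holds. For every $\epsilon>0$ there are $C,\gamma>0$, independent of the policy, such that*
$$\int_I\mathbb P_\theta\big(N_k\ge(f^*+\epsilon)k\big)\,dv_\theta\le Ce^{-\gamma k}.$$
*Hence for almost every $v_\theta\in I$, $\mathbb P_\theta$-almost surely,*
$$\limsup_k N_k/k\le f^*,\qquad \limsup_k R_k\le f^*D.$$

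*(ii) Let the observation space be arbitrary, let $\pi_0$ have full support, and let all likelihood ratios $dB_x/dB_{x'}$ exist and be bounded. Then for almost every $v_\theta\in(0,1)$, $\mathbb P_\theta$-almost surely, $\limsup_kR_k\le\log2$.*

*Discussion.* An offer falls below, inside or above the window. The action is then 1, the observation, or 2, respectively. This is a channel with three inputs. If a fraction $f$ of the offers fall inside, it carries at most $h(\max\{\frac12,fq^+\})-fh(q)$ nats per sensor about the position of the window. Meanwhile the window shrinks by $fD$ nats per sensor. Equation (2) balances these two rates.

The interval $I$ may be arbitrarily short, so no calibration of finite precision improves the bound. A null set must be excluded, because a policy may happen to guess $v_\theta$ exactly.

The loss also appears in the cost $p_k-\phi\,\mathbf 1\{k\text{ is truthful}\}$ used in [1]. Suppose $\phi>v_\theta$. An informed center obtains the long-run average cost $v_\theta-\phi$. Implemented offers are nonnegative, and offers to truthful sensors tend to $v_\theta$. So in the setting of (i), for almost every $v_\theta$, the long-run average is at least $f^*(v_\theta-\phi)$. A single unknown real parameter therefore forces linear regret.

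### B. Main Result: The Bound Is Attained

**Theorem 2.** *There is one randomized policy, depending on no part of the environment, with the following property. For every environment satisfying (A1) and every $\theta$ satisfying (A2), $\mathbb P_\theta$-almost surely,*
$$N_k/k\to f^*,\qquad R_k\to f^*D.$$

*Discussion.* Theorems 1 and 2 identify the optimal truthful fraction and the optimal learning rate under unknown rewards. They also show that, once $v_\theta$ is unknown, ignorance of the prior, the observation probabilities and the number of states costs nothing further in the limit.

The policy works in epochs. It spends a vanishing part of each epoch measuring how the window moves. It then chooses each offer so that the more likely observation's action has predictive probability close to $\max\{\frac12,f^*q^+\}$.

The main difficulty is that these offers might spend sensors on digits of $v_\theta$ that are not yet needed. The proof shows that this corrects itself. Once the center knows too many digits, the windows of the relevant hypotheses overlap. More than a fraction $f^*$ of the sensors are then truthful, and the shrinking window uses up the surplus.

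## IV. Consistency in Non-binary Environments

Now let the observation space be arbitrary. No order on the states and no bound on likelihood ratios is assumed.

**Staircase policy.** Start with $p_1=1/2$ and step $d=1/4$. Raise the incentive by $d$ after action 1, and lower it by $d$ after action 2. From the second sensor on, divide time into rounds:

- A round ends when an action differs from the preceding action. Then $d$ is halved.
- A round also ends after four sensors without such a change. Then $d$ is doubled.

The new step applies from the next move.

**Model assumption.**

- **(A3)** For every real $c$, no mixture of $\{B_x:v_x<c\}$ equals a mixture of $\{B_x:v_x>c\}$.

This holds if the $B_x$ are linearly independent. It also holds if they are strictly stochastically ordered and $v_x$ is monotone in that order.

**Theorem 3.** *Fix $\mathcal X$, $B$ and $v$.*

*(i) Under (A3) there is $\gamma>0$ such that, for every prior and every $\theta$ in its support, the staircase policy gives, $\mathbb P_\theta$-almost surely,*
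$$\pi_k\{x:v_x\ne v_\theta\}+|p_k-v_\theta|\le e^{-\gamma k}\quad\text{for all large }k.$$

*(ii) If (A3) fails, there is a prior, possibly without full support, under which $v_x$ is not constant and every policy gives $\pi_k=\pi_0$ for all $k$.*

*Discussion.* Knowledge of the environment is thus unnecessary for learning $v_\theta$ from every prior, and even for learning it exponentially fast. The center cannot compute $\pi_k$, but its own offer is an exponentially accurate estimate of $v_\theta$. If the $v_x$ are distinct, the sensors learn the state itself.

## V. Numerical Values

The table evaluates (2) for two states. The first two rows use the matrix $B$ from the examples in [1], with rows $(0.8,0.2)$ and $(0.4,0.6)$.

| Observations | Informed rate $D$ | Truthful fraction $f^*$ | Optimal rate $f^*D$ |
|---|---|---|---|
| Matrix of [1], $\theta=1$ | 0.335 | 0.788 | 0.264 |
| Matrix of [1], $\theta=2$ | 0.382 | 0.657 | 0.251 |
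| Symmetric, accuracy 0.6 | 0.081 | 0.913 | 0.074 |
| Symmetric, accuracy 0.8 | 0.832 | 0.520 | 0.433 |
| Symmetric, accuracy 0.99 | 4.503 | 0.152 | 0.685 |

More accurate sensors shrink the window faster, so fewer of them can be kept truthful. As the accuracy tends to one, $f^*\to0$ and $f^*D\to\log2$.

## VI. Conclusion and Future Work

Unknown rewards do not prevent consistent fusion under (A3), but they limit its speed. Under (A1) and (A2), the limit is given exactly by (2).

The policy of Theorem 2 is asymptotic and is not designed for short horizons. The staircase is simple, but we do not claim that its rate is optimal. The exact rate for larger observation alphabets, and models with more than two actions, remain open.

## Appendix A: Preliminaries

The positive constants $C$ and $\gamma$ may change from line to line. They never depend on time or on the epoch. We use Hoeffding's inequality and two other standard facts:

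- At most $\exp(kh(\max\{\frac12,\lambda\}))$ binary strings of length $k$ contain a given symbol at least $\lambda k$ times.
- Laws $P,P'$ on a finite set at total variation distance $\tau$ satisfy
$$\sum_o\sqrt{P(o)P'(o)}\le1-\tau^2/2. \tag{3}$$

Assume (A1) for the rest of this appendix. Let $M(s,t)$ be the mean of $v_x$ under the belief proportional to $\pi_0(x)q_x^s(1-q_x)^t$.

Whether a sensor is truthful is decided before its observation is drawn. We may therefore draw an i.i.d. *stream* with law $B_\theta$ and give its successive symbols to the truthful sensors. After any stopping time, the unused stream is again i.i.d. Let $s_k,t_k$ count the 2s and 1s used by time $k$, so that $N_k=s_k+t_k$.

**Lemma 4.** *$M(s,t)$ is strictly decreasing in $s$ and strictly increasing in $t$. At counts $(s,t)$, a sensor is truthful exactly when its offer lies in the window*
$$\big[M(s+1,t),\,M(s,t+1)\big).$$
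*Lower offers give action 1, higher offers give action 2, and neither changes the belief. Consecutive windows have lengths within a factor $C$ of each other. Almost surely, $R_k=DN_k/k+o(1)$.*

*Proof.* Let $\pi$ be the current belief and $\sigma=\sum_x\pi(x)q_x$. Observation 2 changes the mean by $\mathrm{Cov}_\pi(v_x,q_x)/\sigma$, and observation 1 changes it by $-\mathrm{Cov}_\pi(v_x,q_x)/(1-\sigma)$. Here
$$\mathrm{Cov}_\pi(v_x,q_x)=\sum_{x<x'}\pi(x)\pi(x')(v_x-v_{x'})(q_x-q_{x'})<0.$$
Together with (1), this gives the monotonicity and the description of the actions. An update changes each $\pi(x)$ by a bounded factor, which gives the claim on lengths. The last claim is the strong law applied to the stream, and is trivial if $N_k$ stays bounded. ∎

Under (A2), let $x^*$ be the minimizing state, and put
$$\bar q=q_{x^*},\quad L_2=\frac{\bar q}{q},\quad L_1=\frac{1-\bar q}{1-q},\quad A(s,t)=(v_{x^*}-v_\theta)\frac{\pi_0(x^*)}{\pi_0(\theta)}L_2^sL_1^t.$$
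We call $A$ the *amplitude*. It has the sign of $q-\bar q$. Note that $K=-q\log\bar q-(1-q)\log(1-\bar q)$.

**Lemma 5.** *Assume (A1) and (A2). With probability at least $1-Ce^{-\gamma N}$,*
$$|M(s,t)-v_\theta-A(s,t)|\le Ce^{-\gamma N}|A(s,t)|$$
*for every $(s,t)$ within distance 2 of the counts of a stream prefix of length at least $N$.*

*Proof.* With $\lambda_x=\pi(x)/\pi(\theta)$,
$$M-v_\theta=\frac{\sum_{x\ne\theta}(v_x-v_\theta)\lambda_x}{1+\sum_{x\ne\theta}\lambda_x}.$$
Along the stream, $\log\lambda_{x^*}$ and $\log(\lambda_x/\lambda_{x^*})$ for $x\notin\{\theta,x^*\}$ are random walks with bounded steps and negative drift. By Hoeffding's inequality, with the stated probability they all stay below $-\gamma N$ from step $N$ on. ∎

## Appendix B: Proofs

### Proof of Theorem 1

Condition on the seed, so that an action string determines the offers. All bounds below are uniform in the seed and in $v_\theta$.

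(i) Fix a small $\zeta>0$. Call a string of length $k$ *$N$-typical for $v_\theta$* if it is possible under $v_\theta$ and its counts satisfy $s+t=N$ and $|s-qN|\le\zeta k$. The realized string is $N_k$-typical except with probability $2ke^{-2\zeta^2k}$. For $N\ge1$, an $N$-typical string has three properties.

1. Its probability is $q^s(1-q)^t\le e^{-Nh(q)+C\zeta k}$.
2. It contains the more likely observation symbol at least $q^+N-\zeta k$ times. At most $\exp(kh(\max\{\frac12,q^+N/k-\zeta\}))$ strings do so.
3. It gives $1-\pi_k(\theta)\le Ce^{-ND+C\zeta k}$. Both ends of the last truthful sensor's window are within $C(1-\pi_k(\theta))$ of $v_\theta$, and hence so is one of the $k$ offers.

By property 3, a given string is $N$-typical only for a set of $v_\theta$ of measure at most $Cke^{-ND+C\zeta k}$. Multiplying the three bounds gives
$$\int_I\mathbb P_\theta(\text{the string is $N$-typical})\,dv_\theta\le Ck\exp\big(k[F(N/k)+o_\zeta(1)]\big),$$
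where $o_\zeta(1)\to0$ uniformly as $\zeta\to0$.

For $N\ge(f^*+\epsilon)k$ we have $F(N/k)\le-\epsilon K$. Choose $\zeta$ small and sum over $N$ to obtain the integral bound. The almost sure statements follow from Fubini's theorem, the Borel–Cantelli lemma and Lemma 4.

(ii) Let $\Lambda$ bound the likelihood ratios. A private or public update changes each state's probability by a factor in $[1/\Lambda,\Lambda]$. Fix $\beta>\log2$, and suppose that $1-\pi_k(\theta)\le e^{-\beta k}<1-\pi_0(\theta)$.

Let $i\le k$ be the last time the belief changed. Both actions had positive probability at time $i$. So $p_i$ lies between two possible values of $\Delta_i$, and $|p_i-v_\theta|\le\Lambda^2e^{-\beta k}$. The policy has fewer than $2^k$ possible offers up to time $k$. Thus $v_\theta$ lies in a set of measure at most $2^{k+1}\Lambda^2e^{-\beta k}$. These measures are summable. Apply Borel–Cantelli and Fubini, and let $\beta\downarrow\log2$. ∎

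### Proof of Theorem 2

We first solve an ideal problem in which only the location of the windows is unknown. We then reduce the real problem to it. Throughout, $n=2^j$ and $j$ is large.

**The ideal system.** The parameters $q\ne\bar q$ in $(0,1)$ are known, and they determine $L_1,L_2,K,f^*$ as above. Let $\varsigma=\operatorname{sign}(q-\bar q)$ and $\tilde A(s,t)=\varsigma L_2^sL_1^t$. An unknown $U$ is uniform on $[0,1]$ and independent of the stream. At counts $(s,t)$, initially $(0,0)$, the window is
$$\big[U+\tilde A(s+1,t),\;U+\tilde A(s,t+1)\big).$$
Actions and counts evolve as in Lemma 4. Write $\tilde A_k=\tilde A(s_k,t_k)$.

**Proposition 6.** *The ideal system has a deterministic policy under which, with probability at least $1-C/n$, the following hold for all $k\le n$:*

*(a) $|N_k-f^*k|\le Cn/j$;*

*(b) $p_k$ is at distance at least $e^{-Cj^5}|\tilde A_{k-1}|$ from both ends of its window.*

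*The constants are uniform over compact sets of admissible $(q,\bar q)$.*

*Proof.* Exchanging the labels 1 and 2 and replacing $(U,p)$ by $(1-U,1-p)$ preserves the system, apart from ties of probability zero. So assume $q\ge1/2$. Put
$$m=\max\{f^*q+1/j,\ \tfrac12-1/j\},\qquad b=j^5.$$
By (2), for large $j$,
$$q-m\ge1/j,\qquad m/q\ge f^*+1/j,\qquad f^*K-C/j\le h(m)\le f^*K. \tag{4}$$

Write $a^k=(a_1,\dots,a_k)$. Given $a^{k-1}$, the probability of action 2 is a continuous nondecreasing function of the offer, running from 0 to 1. The policy makes the least offer at which it equals $m$. The actions are then i.i.d. Let $Q(a^k)$ denote their law.

*Step 1: Cells.* Given $a^k$, each candidate $u\in[0,1]$ for $U$ determines, recursively, its counts and whether each offer was below, inside or above its window. Call $u$ *consistent* if every offer below gave action 1 and every offer above gave action 2. A *cell* is the set of all consistent $u$ with a given sequence of positions.

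Cells are disjoint intervals. Their endpoints are 0, 1, or of the form $p_i-\tilde A(s,t)$ with $i,s,t\le n$, so at most $n^4$ cells have positive length.

Let $J_k$ be the cell containing $U$, and let $\mu_k$ be its posterior mass. Given $a^k$ and $J_k$, the variable $U$ is uniform on $J_k$. Define
$$\rho_k=\log\frac{\bar q^{\,s_k}(1-\bar q)^{t_k}}{Q(a^k)}.$$
Then $\rho_0=0$ and $|\rho_k-\rho_{k-1}|\le C$. Since $\mu_k=|J_k|q^{s_k}(1-q)^{t_k}/Q(a^k)$,
$$|J_k|=\mu_k|\tilde A_k|e^{-\rho_k}. \tag{5}$$
Thus $\rho_k$ measures the surplus of precision over the window width.

By union bounds, the following hold with probability at least $1-C/n$.

- (E1) $\mu_k\ge n^{-6}$ for all $k\le n$.
- (E2) $U$ is at least $n^{-2}|J_k|$ from both ends of $J_k$, for all $k\le n$.
- (E3) In every block of $\ell$ consecutive symbols among the first $n$ actions, or among the first $n$ stream symbols, the number of 2s is within $2\sqrt{\ell j}$ of its mean.

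On (E3), for $k+\ell\le n$,
$$\rho_{k+\ell}-\rho_k=\ell h(m)-K(N_{k+\ell}-N_k)+O(\sqrt{\ell j}). \tag{6}$$
The last truthful offer confines $J_k$ to an interval of length at most $C|\tilde A_k|$. If there was no such offer, then $|J_k|\le1=|\tilde A_k|$. So (5) and (E1) give $\rho_k\ge-Cj$. The next three steps bound $\rho_k$ from above.

*Step 2: A surplus forces windows to overlap.* We claim that there is a constant $C_0$ with the following property. If $\rho_k\ge C_0b$, then at times $k+1,\dots,k+b$ no offer is above the window of one still consistent point of $J_k$ and below the window of another.

Put $\alpha=|\log L_1|$, $\beta=|\log L_2|$ and $\chi=\min\{\alpha,\beta\}/2$. Define the *level* $z=\alpha t-\beta s$ and the increasing function $\psi(z)=\varsigma e^{\varsigma z}$. A point $u$ at level $z$ has the window $[u+\psi(z-\beta),\,u+\psi(z+\alpha))$.

Over the range of levels reachable in $b+1$ steps, $\psi'\ge|\tilde A_k|e^{-Cb}$. By (5), $|J_k|\le|\tilde A_k|e^{-C_0b}$. So if $C_0$ is large enough, then for $u,u'\in J_k$ and $y,y'$ in this range,
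$$u+\psi(y)<u'+\psi(y')\implies y<y'+\chi. \tag{7}$$

The levels $z,z'$ of $u,u'$ agree at time $k$. While both points remain consistent, the difference changes only when the offer is inside exactly one window, say that of $u$. There are two cases.

- The action is 1. The offer is then below the window of $u'$. Applying (7) to the lower ends gives $z-z'<\chi$, after which $z$ increases by $\alpha$.
- The action is 2. The offer is then above the window of $u'$. Applying (7) to the upper ends gives $z'-z<\chi$, after which $z$ decreases by $\beta$.

By induction, $|z-z'|\le\max\{\alpha,\beta\}+\chi$ throughout. An offer above the window of $u$ and below that of $u'$ would give, by (7),
$$z'-z>\alpha+\beta-\chi=\max\{\alpha,\beta\}+\chi.$$
This is a contradiction, and the claim follows.

*Step 3: Knowing the cell seldom changes the forecast.* Fix $k\le n-b$, and condition on $a^k$ and on the cell $J_k=J$. For $k<i\le k+b$, let $m_i=\mathbb P(a_i=2\mid a^{i-1},U\in J)$. Let $Z_k$ count those $i$ with $m_i\ge q$. By Bayes' rule,
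$$\Lambda:=\prod_{i=k+1}^{k+b}\frac{\mathbb P(a_i\mid a^{i-1},U\in J)}{\mathbb P(a_i\mid a^{i-1})}=\frac{\mathbb P(U\in J\mid a^{k+b})}{\mu_k}\le\frac1{\mu_k}.$$
By (3), the $i$th factor raised to the power $-1/2$ has conditional mean at most $e^{-(m_i-m)^2/2}$. Since $q-m\ge1/j$, it follows that
$$\mathbb E\big[\Lambda^{-1/2}e^{Z_k/(2j^2)}\big]\le1.$$
Apply Markov's inequality at level $n^2$, take a union bound over $k$, and use (E1). Outside a further event of probability $1/n$, we obtain $e^{Z_k/(2j^2)}\le n^5$. Hence $Z_k\le7j^3$ for all $k\le n-b$.

*Step 4: The surplus is used up.* Work on all the events above, and suppose $\rho_k\ge C_0b$ with $k\le n-b$. If an offer $p_i$ with $k<i\le k+b$ is above the true window, then by Step 2 it is below no consistent window from $J_k$. In that case $m_i\ge q$.

So all but at most $7j^3$ of the actions 2 in this block are truthful. Since $\sqrt{bj}=j^3$, (E3) and (4) give
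$$s_{k+b}-s_k\ge mb-Cj^3,\qquad N_{k+b}-N_k\ge f^*b+j^4-Cj^3.$$
By (6) and (4), $\rho_{k+b}-\rho_k\le-Kj^4+Cj^3<0$.

Thus for $b\le k\le n$, either $\rho_{k-b}<C_0b$ or $\rho_k<\rho_{k-b}$. The increments are bounded, so induction gives $\rho_k\le Cb$ for all $k\le n$.

We now have $|\rho_k|\le Cj^5$. Equation (6), started at time 0, and (4) give (a).

For (b), the two values of $u$ that would put an end of the current window at $p_k$ are not interior to $J_k$. By (E1), (E2) and (5), their distance from $U$ is at least $n^{-8}e^{-Cb}|\tilde A_k|$. This gives (b). ∎

**The real system.** Epoch $j$ consists of sensors $n+1,\dots,2n$. Every procedure is stopped when its epoch ends. If an instruction is undefined, the center offers 0 for the rest of the epoch. It also offers 0 to the first sensor.

Let $r=\lceil j^{1/4}\rceil$. Call an event *likely* if it fails with probability at most $Ce^{-\gamma r}$. These probabilities are summable in $j$. An intersection of polynomially many (in $j$) likely events with common constants is likely. Note that $e^{Cr^2}=n^{o(1)}$.

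We work on the likely event of Lemma 5 with $N=j^8$. We also use the following consequence of Hoeffding's inequality, since $\log|A|$ has drift $-D$ along the stream.

- (F) Starting from a stopping time, it is likely that $|A|$ is at most $e^{-\gamma r}$ times its starting value whenever at least $r/2$ further symbols have been used.

**Proposition 7.** *There is a procedure, depending on no part of the environment, for which the following is likely, whatever offers were made in earlier epochs. It stops within $\sqrt n$ sensors, having used at least $j^8$ stream symbols. It returns estimates satisfying*
$$\frac{|\hat v-v_\theta|}{|A|},\quad\Big|\frac{\hat A}{A}-1\Big|,\quad|\hat L_1-L_1|,\quad|\hat L_2-L_2|\ \le\ e^{-j^6},$$
*where $A$ is the amplitude when it stops.*

*Proof. Step 1: Finding the window.* With $p_0=0$, form the grid
$$\{p_i+w2^{-l}:\ p_i\text{ is }p_0\text{ or a past offer},\ \ w,l\in\mathbb Z,\ \ |w|\le n,\ \ 0\le l\le n^2\}.$$
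It has at most $n^5$ points, and it meets the current window. Indeed, by Lemma 4 this window has length $\omega\ge e^{-Cn}$. The last truthful offer, or $p_0$ if there was none, is within $C\omega$ of it. It suffices to take $2^{-l}\in(\omega/4,\omega/2]$.

A *search* bisects this grid, offering the median remaining point $p$ to two consecutive sensors.

- If both choose 1, discard all points at most $p$.
- If both choose 2, discard all points at least $p$.
- If their actions differ, stop and return $p$.

If no points remain, rebuild the grid and start another pass. Each pass uses $O(j)$ sensors. Each pass contains a pair whose first offer is inside the window, because otherwise the window stays fixed and its grid points are never discarded.

Such a pair ends the search with conditional probability at least $q(1-q)$. To see this, let the counts be $(s,t)$. If $p\ge M(s+1,t+1)$, then $p$ remains inside the window after observation 1. Otherwise it remains inside after observation 2. Conversely, Lemma 4 shows that two different actions at the same offer must both be truthful.

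So it is likely that a search uses at most $Crj$ sensors and between 2 and $2r$ stream symbols.

Perform $j^8+r+1$ searches. Let $P$ be the last value returned, and let $P'$ be the value returned $r$ searches earlier. By Lemma 5, the distance of each from $v_\theta$ is comparable to $|A|$ at the time it was returned. By (F), it is likely that $|A|$ falls between these times by a factor between $e^{\gamma r}$ and $e^{Cr^2}$. Therefore $S_0=|P-P'|$ is within a factor $e^{Cr^2}$ of the current $|A|$.

*Step 2: Measuring window ends.* Perform stages $l=0,1,\dots,j^6$. At the start of stage $l$, with current amplitude $A$, the center holds a scale $S_l$ and at most $(r^2+1)^2$ *forecasts*. We maintain two properties.

- (I1) $S_l$ is within a factor $e^{Cr^2}$ of $|A|$.
- (I2) Each number $v_\theta+AL_2^sL_1^t$ with $0\le s,t\le r^2$ is within $S_ln^{(1-l)/8}$ of a forecast.

They hold for $l=0$ with the single forecast $P$.

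Put $\epsilon=S_ln^{-(l+1)/8}$. List, in increasing order, the multiples of $\epsilon$ within $3S_ln^{(1-l)/8}$ of a forecast. There are at most $Cr^4n^{1/4}$ of them. A *scan* offers them in order until action 2 occurs. A stage consists of $r$ scans.

Split the unused stream into blocks, the $i$th consisting of $g_i$ ones followed by a 2. The $g_i$ are i.i.d., with $\mathbb P(g_i=g)=q(1-q)^g$. It is likely that $\sum_{i\le r}(g_i+1)\le r^2$. On this event, (I1) and Lemma 5 show that the approximation error in Lemma 5 is below $\epsilon$ throughout the stage.

Consider a scan starting at counts $(s,t)$. As 1s are used, the successive lower ends are $e_g=M(s+1,t+g)$. By (I2), each interval $[e_g,e_g+\epsilon)$ that is reached contains a listed point. By (I1) and Lemma 5, $e_g+\epsilon<e_{g+1}$. By Lemma 4, $e_{g+1}$ is below the current upper end.

Hence the first listed point at or above $e_g$ is inside the window. If the observation is 2, the scan ends. If it is 1, the lower end moves beyond that point. So scan $i$ uses exactly block $i$. Its final offer $T_i$ and the resulting amplitude $A_i$ satisfy
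$$|T_i-v_\theta-A_i|\le2\epsilon,\qquad A_i=A_{i-1}L_2L_1^{g_i}. \tag{8}$$

*Step 3: Solving for the parameters.* By (F) and (8), it is likely that for all $2\le i\le r/2$,
$$\log\frac{T_i-T_r}{T_{i-1}-T_r}=\log L_2+g_i\log L_1+O(e^{-\gamma r}).$$
Group together the indices whose left sides differ by less than $1/j$. Since $L_1\ne1$, for large $j$ this groups them exactly by the value of $g_i$.

It is likely that the largest group has $g_i=0$ and the second largest has $g_i=1$. This follows from Hoeffding's inequality, applied to finitely many values and to the remaining tail. It is also likely that the pattern $(g_{i+1},g_{i+2},g_{i+3})=(0,0,1)$ occurs among these indices. The center finds such an $i$ and sets
$$\hat L_2=\frac{T_{i+2}-T_{i+1}}{T_{i+1}-T_i},\qquad \hat v=T_i+\frac{T_{i+1}-T_i}{1-\hat L_2},$$
$$\hat L_1=\frac{T_{i+3}-\hat v}{\hat L_2(T_{i+2}-\hat v)},\qquad \hat A=T_r-\hat v.$$

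These formulas are exact when the errors in (8) vanish. Since $L_2\ne1$, the errors in $\hat v$ and $\hat A$ are $O(\epsilon)$, and the errors in $\hat L_1$ and $\hat L_2$ are $O(\epsilon/|A_i|)$. So all four quantities in the proposition, with $A=A_r$, are at most
$$e^{Cr^2}n^{-(l+1)/8}. \tag{9}$$

Take $S_{l+1}=|\hat A|$ and the forecasts $\hat v+\hat A\hat L_2^s\hat L_1^t$ for $0\le s,t\le r^2$. Then (I1) holds with factor 2, so the constants do not grow with $l$. The forecast errors are at most
$$S_{l+1}e^{Cr^2}n^{-(l+1)/8}\le S_{l+1}n^{-l/8},$$
which is (I2) for the next stage.

At $l=j^6$, the bound (9) is below $e^{-j^6}$. The total number of sensors used is at most $j^{C}n^{1/4}\le\sqrt n$. ∎

**Completion of the proof of Theorem 2.** In epoch $j$, the center first runs the procedure of Proposition 7. It then sets
$$\hat q=\frac{\hat L_1-1}{\hat L_1-\hat L_2}.$$
The ideal system with parameters $(\hat q,\hat q\hat L_2)$ has likelihood ratios exactly $\hat L_1,\hat L_2$. On the likely event of Proposition 7, these parameters are within $Ce^{-j^6}$ of $(q,\bar q)$.

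The center draws a fresh $V$, uniform on $[0,1]$. For the rest of the epoch it feeds the observed actions to the policy of Proposition 6. When that policy prescribes $\tilde p$, the center offers
$$\hat v+|\hat A|(\tilde p-V).$$

Put $U=V+(v_\theta-\hat v)/|\hat A|$. Given the history before $V$ is drawn, the joint law of $U$ and the next $n$ stream symbols is within total variation distance $Cne^{-j^6}$ of the ideal law. So it is likely that the ideal system driven by this $U$ and these symbols satisfies (a) and (b).

Measure counts from the start of this phase. By Lemma 5 and Proposition 7, in the coordinate $\tilde p$ the real window ends have the form
$$U+\tilde A(s,t)\big(1+O(ne^{-j^6})\big).$$
This error is smaller than the margin in (b). By induction on time, the real and ideal systems have the same actions and the same truthful sensors.

The root of (2) is continuous in $(q,\bar q)$. It is therefore likely that the first $k$ sensors of the epoch include $f^*k+o(n)$ truthful ones, uniformly in $k\le n$. By Borel–Cantelli, this holds almost surely in all large epochs. Summing over epochs gives $N_k/k\to f^*$, and Lemma 4 gives $R_k\to f^*D$. ∎

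### Proof of Theorem 3

(ii) Suppose that weights $\mu_-$ on $\{v_x<c\}$ and $\mu_+$ on $\{v_x>c\}$ give the same mixture. Take $\pi_0(x)\propto\mu_\pm(x)/|v_x-c|$ on these sets. Then $\sum_x\pi_0(x)(v_x-c)B_x=0$, so $\Delta_1=c$ almost surely. Every offer produces a deterministic action, and the belief never moves.

(i) Work under the joint law of the state and the observations. For a belief $\pi$, define
$$M=\sum_x\pi(x)v_x,\qquad G=\sum_{v_x<v_{x'}}\pi(x)\pi(x'),\qquad\Psi=\sum_{v_x<v_{x'}}\sqrt{\pi(x)\pi(x')}.$$
Then $G\le\Psi^2\le|\mathcal X|^2G$.

If $v$ is constant, only Steps 1 and 3 below are needed. Otherwise, let $g>0$ be the smallest gap between distinct values of $v$. Let $\kappa$ be the smallest total variation distance between two mixtures as in (A3). There are finitely many pairs of sets and the mixture weights are compact, so $\kappa>0$.

**Lemma 8.** *Let $\Psi>0$, and let primes denote posterior values.*

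*(a) For any experiment with finitely many outcomes, $\nu:=1-\mathbb E\Psi'/\Psi\ge0$, $\mathbb EG'\le G$, and $\mathbb E|M'-M|\le3\sqrt\nu\,\Psi^2$.*

*(b) If one sensor is offered $p$ with $|p-M|\le\kappa gG/4$, then $\mathbb E|M'-M|\ge\kappa gG/2$.*

*Proof.* (a) The function $G=\frac12(1-\sum_c\pi\{v_x=c\}^2)$ is concave, so $\mathbb EG'\le G$. Let $\tau_{xx'}$ be the total variation distance between the outcome laws in states $x$ and $x'$. All sums below are over $v_x<v_{x'}$. By (3),
$$\sum\sqrt{\pi(x)\pi(x')}\,\tau_{xx'}^2\le2\nu\Psi.$$
The covariance identity used in Lemma 4, followed by the Cauchy–Schwarz inequality, gives
$$\mathbb E|M'-M|\le2\sum\pi(x)\pi(x')\tau_{xx'}\le2\Psi\sum\sqrt{\pi(x)\pi(x')}\,\tau_{xx'}\le\sqrt{8\nu}\,\Psi^2.$$

(b) The positive and negative coefficients $\pi(x)(v_x-M)$ have equal total weight. Hence
$$\mathbb E|\Delta-M|=\Big\|\sum_x\pi(x)(v_x-M)B_x\Big\|_1\ge\kappa\sum_x\pi(x)|v_x-M|\ge\kappa gG.$$
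Also, $M'=\mathbb E[\Delta\mid a]$, and $a$ records the sign of $\Delta-p$. So $\mathbb E|M'-p|=\mathbb E|\Delta-p|$. It follows that $\mathbb E|M'-M|\ge\mathbb E|\Delta-M|-2|p-M|$, which proves (b). ∎

*Step 1: One round.* At the start of a round, let $p$ be the last offer and $d$ the step. Put $\xi=\max\{2d,|p-M|\}$. Let $u$ be the sum of the absolute changes of $M$ during the round. Primes now denote values at the end of the round. We claim that
$$\xi'\le\xi/2+u\ \text{ if $d$ is halved},\qquad \xi'\le\xi+u\ \text{ if $d$ is doubled}. \tag{10}$$

By (1), the updated mean exceeds the offer after action 1, and is at most the offer after action 2. If the action changes, two consecutive offers lie on opposite sides of their updated means. So $|p'-M'|\le d+u$, while $2d'=d$. If the action does not change, the offer has moved $4d$ toward the mean without passing it. So $4d+|p'-M'|\le|p-M|+u$, while $2d'=4d$. This proves (10).

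*Step 2: A contracting potential.* Put
$$w=\kappa gG/120,\qquad \Xi=(\xi+w)/\sqrt d.$$
In both cases of (10),
$$\Xi'\le\frac{\xi/\sqrt2+\sqrt2\,(u+w')}{\sqrt d}.$$

Condition on the start of the round, suppose $\Psi>0$, and apply Lemma 8(a) to the whole round. Then $\mathbb Ew'\le w$. The mean is a martingale with at most four steps in the round, so
$$\mathbb Eu\le8\,\mathbb E|M'-M|\le C_1\sqrt\nu\,w$$
for a constant $C_1>1$. There are two cases.

- If $\mathbb Eu\ge w$, then $\mathbb E\Psi'\le(1-C_1^{-2})\Psi$ and $\mathbb E\Xi'\le\sqrt2(1+C_1)\Xi$.
- If $\mathbb Eu<w$, then $\xi\ge20w$. Otherwise the first offer of the round would be within $3\xi/2\le\kappa gG/4$ of $M$, and Lemma 8(b) would give $\mathbb Eu\ge60w$. Hence $\mathbb E\Xi'\le0.9\,\Xi$, while $\mathbb E\Psi'\le\Psi$.

Let $\Phi=\Psi^{1-\vartheta}\Xi^{\vartheta}$ with a small fixed $\vartheta>0$. In both cases, Hölder's inequality gives $\mathbb E\Phi'\le\lambda\Phi$ for some $\lambda<1$ that is independent of the prior. This also holds when $\Psi=0$, since then $\Psi'=0$.

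Because $d\le\xi/2$, we have $\Xi\ge\sqrt{2w}\ge\Psi/C$, and so $\Psi\le C\Phi$. Rounds contain at most four sensors, and $\Psi(\pi_k)$ is a bounded supermartingale. Therefore $\mathbb E\Psi(\pi_k)\le C\lambda^{k/4}$.

By Markov's inequality and Borel–Cantelli, $\Psi(\pi_k)$ decays exponentially almost surely, and hence $\mathbb P_\theta$-almost surely. Under $\mathbb P_\theta$, the process $1/\pi_k(\theta)$ is a nonnegative supermartingale, so it is almost surely bounded. Thus
$$\pi_k\{v_x\ne v_\theta\}\le\Psi(\pi_k)^2/\pi_k(\theta)$$
decays exponentially. So do $|M-v_\theta|$ and the movement $u_i$ in round $i$.

*Step 3: Convergence of the offers.* By (10) and $\sum_iu_i<\infty$, the sequence $\xi_i$ is bounded, and hence so is the step. At least $i/2-O(1)$ of the first $i$ rounds must therefore halve the step. At least $i/4-O(1)$ of these come after round $i/4$. Iterating (10) gives
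$$\xi_i\le O(2^{-i/4})+\sum_{l>i/4}u_l,$$
where the implied constants are random and almost surely finite. Every offer in the next round is within $3\xi_i$ of the current mean. Hence $|p_k-v_\theta|$ also decays exponentially, at a rate independent of the prior. ∎

## References

[1] S. Bhatt and V. Krishnamurthy, "Controlled sequential information fusion with social sensors," arXiv:1710.10546.

[2] S. Bikhchandani, D. Hirshleifer and I. Welch, "A theory of fads, fashion, custom, and cultural change as informational cascades," *J. Political Economy*, vol. 100, 1992.

[3] A. Banerjee, "A simple model of herd behavior," *Quarterly J. Economics*, vol. 107, 1992.

[4] L. Smith and P. Sørensen, "Pathological outcomes of observational learning," *Econometrica*, vol. 68, 2000.

[5] L. Glosten and P. Milgrom, "Bid, ask and transaction prices in a specialist market with heterogeneously informed traders," *J. Financial Economics*, vol. 14, 1985.

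[6] C. Avery and P. Zemsky, "Multidimensional uncertainty and herd behavior in financial markets," *American Economic Review*, vol. 88, 1998.

[7] L. Smith, P. Sørensen and J. Tian, "Informational herding, optimal experimentation, and contrarianism," *Review of Economic Studies*, vol. 88, 2021.

[8] F. Brandl, W. Huang and A. Jain, "On the inefficiency of social learning," arXiv:2602.08812.

[9] A. Blum, E. Diana, K. Ravichandran and A. Tolbert, "Pessimism traps and algorithmic interventions," *FORC*, 2025, arXiv:2406.04462.

[10] R. Kleinberg and T. Leighton, "The value of knowing a demand curve: Bounds on regret for online posted-price auctions," *FOCS*, 2003.

[11] I. Dogan, Z.-J. M. Shen and A. Aswani, "Learning to incentivize perfect-knowledge agents with unobserved rewards," arXiv:2304.07407.

[12] R. Paes Leme, B. Sivan, Y. Teng and P. Worah, "Learning to price against a moving target," arXiv:2106.04689.

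[13] S. Tatikonda and S. Mitter, "Control over noisy channels," *IEEE Trans. Automatic Control*, vol. 49, 2004.

[14] M. Horstein, "Sequential transmission using noiseless feedback," *IEEE Trans. Information Theory*, vol. 9, 1963.

[15] O. Shayevitz and M. Feder, "Optimal feedback communication via posterior matching," *IEEE Trans. Information Theory*, vol. 57, 2011.

[16] M. Taylor and C. Creelman, "PEST: Efficient estimates on probability functions," *J. Acoustical Society of America*, vol. 41, 1967.

[17] M. Ostrovsky, "Information aggregation in dynamic markets with strategic traders," *Econometrica*, vol. 80, 2012.
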